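# Sketching with time delays for array imaging

Claude

*Autonomous unpublished manuscript*

## I. Broadband imaging and time delays

We determine, up to a doubly logarithmic additive term, how many delay-and-sum beams are needed to preserve the row space of a broadband imaging operator. Srinivasa, Davenport and Romberg [1, 2] showed that an array probing a scene at $k$ frequencies can use far fewer beams than it has elements. With a single broadband pulse their weights are common to all frequencies, so their sketch is a repeated block diagonal (RBD) matrix. Choosing separate weights at each frequency can save a further factor of $k$, but it takes a stepped excitation or a programmable filter behind every element.

A time delay lies between these two designs. It makes a weight vary with frequency, yet it adds only one real parameter, however large $k$ is. We ask how much of the advantage of arbitrary filters it retains.

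Delays have been used to produce frequency-dependent beam patterns in wireless systems [3, 4], and the conditioning of sparse wideband imaging arrays is studied in [5]. Near-isometry bounds for sketches with repeated or independent blocks appear in [6], with coherence and logarithmic factors. To our knowledge, no earlier work gives a near-optimal beam count for delays that holds for every operator.

We show that delays retain almost the entire advantage. Arbitrary filters need exactly $\lceil\rho\rceil$ beams, where $\rho$ is an explicit function of the ranks of the operator. For any distinct positive frequencies, generic delays succeed once the number of beams is at least $\rho+\log_2\log_2(2k)+11$, even if all gains equal one. For equally spaced frequencies the excess cannot be bounded by a constant: it can reach $(1-o(1))\ln\ln k/\ln\ln\ln k$. This lower bound is asymptotically exact for arrays with at most $\ln k$ elements. Like the theorem of [1], our results concern exact rank. We make no claim about conditioning or noise.

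## II. Problem formulation

Let $\omega_1,\dots,\omega_k$ be distinct positive frequencies. At frequency $\omega_i$, an $m$-element array observes $y_i=A_ix_0$, where $A_i\in\mathbb C^{m\times n}$. Let $A$ be the matrix obtained by stacking the $A_i$, and let $r\ge1$ be its rank. Forming $l$ beams replaces $A$ by

$$Y=\Phi A,\qquad \Phi=\operatorname{diag}(\phi_1,\dots,\phi_k),\qquad \phi_i\in\mathbb C^{l\times m}.\tag{1}$$

We call $\Phi$ a *delay code* if

$$\phi_i(j,p)=a_{jp}\,e^{-\iota\omega_i\tau_{jp}},\qquad \iota=\sqrt{-1},\tag{2}$$

with gains $a_{jp}\in\mathbb C$ and delays $\tau_{jp}\in\mathbb R$. Zero delays give an RBD matrix.

We say that $\Phi$ *captures* $A$ if $\operatorname{row}(Y)=\operatorname{row}(A)$. This is the criterion $\|(I-P_{Y^*})A^*\|=0$ of [1]. It makes the minimum-norm least squares solutions of the two noiseless systems coincide. Equivalently, $\Phi$ is injective on $\operatorname{range}(A)$.

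For a subspace $\mathcal X\subset(\mathbb C^m)^k$ and $I\subset[k]$, let $\mathcal X_I$ consist of the $y\in\mathcal X$ with $y_i=0$ for all $i\notin I$. Define the *density*

$$\rho(\mathcal X)=\max_{I\ne\emptyset}\frac{\dim\mathcal X_I}{|I|}.$$

Passing to a subspace cannot increase the density, and a nonzero space has density at least $1/k$. If $A_{I^c}$ denotes the stack of the blocks outside $I$, the density of $\operatorname{range}(A)$ is

$$\rho=\max_{I\neq\emptyset}\frac{r-\operatorname{rank}A_{I^c}}{|I|}.\tag{3}$$

The benchmark for unrestricted blocks $\phi_i$ is classical. By the defect form of Rado's theorem [7], the largest rank of vectors chosen one from each of the subspaces $R_1,\dots,R_s$ is $\min_J(\dim\sum_{t\in J}R_t+s-|J|)$. Take $l$ copies of each $\operatorname{row}(A_i)$. The largest possible rank of $Y$ is then $\min_I(\operatorname{rank}A_{I^c}+l|I|)$, so some $\Phi$ of the form (1) captures $A$ if and only if $l\ge\rho$.

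The *excess* of $A$ is the least $l$ for which a delay code captures $A$, minus $\lceil\rho\rceil$.

## III. Main results

**Theorem 1.** *Fix any operator $A$, any distinct positive frequencies and any nonzero gains. If*

$$l\ \ge\ \rho+\log_2\log_2(2k)+11,\tag{4}$$

*then the delay code (2) captures $A$ for almost every choice of delays.*

The guarantee in [1] is $d_0=\max_i d_i$ beams, where $d_i$ is the rank that $A_i$ adds to $A_1,\dots,A_{i-1}$. Since $\operatorname{rank}A_{I^c}\ge\sum_{i\notin I}d_i$, we always have $\rho\le d_0$. For increasing nested row spaces, which idealize the imaging model of [1], formula (3) becomes

$$\rho=\max_i\frac{d_i+\dots+d_k}{k-i+1}.$$

For example, if the ranks grow linearly from $r/2$ to $r$, then $d_0=r/2$ and $\rho=r/k$. No RBD matrix can match (4) in general. When every $A_i$ is the $m\times m$ identity, it needs $m$ beams, while $\rho=m/k$.

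The dependence on $k$ in (4) cannot be removed.

**Theorem 2.** *Let $l\ge1$ and $q\ge2$ be integers, and let $N=(l+1)!$. For any $k\ge q^N$ equally spaced frequencies, there is an operator with entries in $\{0,1\}$, with $m=l+1$ and $\rho\le N/q$, that no delay code with $l$ beams captures.*

With $q=N$, one filtered beam suffices, but $l$ delayed beams fail. Taking the largest $l$ with $N^N\le k$ gives an excess of at least $(1-o(1))\ln\ln k/\ln\ln\ln k$. For small arrays this factorial obstruction is the right one.

**Theorem 3.** *Fix any $A$ and any distinct positive frequencies, and let $l_0=\lceil\rho+\log_2\log_2(4m^4)+11\rceil$. If $l\ge l_0$ and*

$$\prod_{j=l_0+1}^{l}\frac j2\ \ge\ \log_2k,$$

*then almost every choice of gains and delays captures $A$.*

The product is at least $s!/2^s$, where $s=l-l_0$. Hence, for equally spaced frequencies and $k\to\infty$, the largest excess among operators with $m\le\ln k$ is

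$$(1+o(1))\,\frac{\ln\ln k}{\ln\ln\ln k}.$$

For unrestricted $m$, Theorems 1 and 2 determine the largest excess only to within a factor $O(\ln\ln\ln k)$. We have not closed that gap.

In two cases there is no excess at all.

**Theorem 4.** *Fix any nonzero gains and distinct positive frequencies. Almost every choice of delays captures $A$ with $l=\lceil\rho\rceil$ if either*

*(a) the $2^k$ subset sums of the frequencies are distinct, or*

*(b) all the $A_i$ have the same row space, in which case $\rho=r/k$.*

## IV. Adding one beam at a time

We prove Theorem 1 by following the density of the space that the beams chosen so far fail to see. A new beam lowers a large density by almost one, and it lowers a small density to at most its square. We bound ranks by rescaling and then computing moments, a method taken from [8].

One observation is used throughout. The minors of our matrices are real analytic in the delays and gains, so each matrix attains its largest rank almost everywhere. An upper bound on a kernel dimension that holds at one point, or in expectation, therefore holds almost everywhere. This lets us treat all the sets $I$ simultaneously at no cost.

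The first lemma is a version of the scaling of Barthe and Forster [9, 10]. We include its proof.

**Lemma 1.** *Let $\mu>\rho(\mathcal X)$. After multiplying each frequency block by a suitable positive number, $\mathcal X$ is the range of a matrix with orthonormal columns whose rows $u_{ip}$ satisfy*

$$\ell_i:=\sum_{p=1}^m\|u_{ip}\|^2\le\mu\qquad\text{for all }i.$$

*Proof.* Let the columns of $A$ be a basis of $\mathcal X\neq0$. For $t\in(-\infty,0]^k$, put

$$G(t)=\sum_ie^{t_i}A_i^*A_i,\qquad f(t)=\ln\det G(t)-\mu\sum_it_i.$$

Choose a basis among the rows of $A$ greedily, in order of decreasing $t_i$. For $s>0$, exactly $\dim\mathcal X_{I_s}\le\rho(\mathcal X)|I_s|$ of the chosen rows come from the blocks in $I_s=\{i:t_i<-s\}$. Integrating over $s$ shows that the exponents $t_i$ of the chosen rows sum to at least $-\rho(\mathcal X)\|t\|_1$. By Cauchy–Binet,

$$f(t)\ge\ln c+(\mu-\rho(\mathcal X))\|t\|_1,$$

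where $c$ is the smallest squared modulus of a nonzero maximal minor of $A$.

Thus $f$ has a minimizer. Each $t_i$ may be decreased, so $\partial_if\le0$ there. The matrix with blocks $e^{t_i/2}A_iG(t)^{-1/2}$ has orthonormal columns, and $\ell_i=\partial_if+\mu\le\mu$. ∎

For the analysis we draw the delays $\tau_1,\dots,\tau_m$ of one beam independently from the density $(1-\cos\gamma t)/(\pi\gamma t^2)$. Its characteristic function is $\max(1-|\nu|/\gamma,0)$. We take $\gamma>0$ smaller than every frequency and every gap between frequencies. The unitary matrices $D_p=\operatorname{diag}(e^{-\iota\omega_i\tau_p})_{i\in[k]}$ then satisfy

$$\mathbb E D_p=0,\qquad\mathbb E\,D_p\otimes D_p=0,\qquad\mathbb E\,D_pCD_p^*=\operatorname{diag}(C),\tag{5}$$

where $\operatorname{diag}(C)$ is the diagonal part of $C$. We write $\|Z\|_4^4=\operatorname{tr}(ZZ^*)^2$.

**Lemma 2.** *For fixed matrices $C_p$ of equal size with $k$ rows,*

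$$\mathbb E\Big\|\sum_pD_pC_p\Big\|_4^4\le\Big\|\sum_pC_p^*C_p\Big\|_F^2+\Big\|\sum_p\operatorname{diag}(C_pC_p^*)\Big\|_F^2.$$

*Proof.* Put $Z_p=D_pC_p$ and expand the left side into the terms $\mathbb E\operatorname{tr}(Z_pZ_q^*Z_sZ_t^*)$. By (5), a term vanishes if some index occurs only once, or if $p=s\ne q=t$. The terms with $p=t$ and $q=s$ sum to the first expression on the right. The remaining terms have $p=q\ne s=t$. They sum to $\sum_{p\ne s}\operatorname{tr}[\operatorname{diag}(C_pC_p^*)\operatorname{diag}(C_sC_s^*)]$, which is at most the second expression. ∎

**Proposition 1.** *Let $\mathcal X$ have density $x>0$, and fix nonzero gains for one beam. For almost all delays, the kernel $\mathcal K$ of the beam in $\mathcal X$ satisfies*

$$\rho(\mathcal K)\le\frac{x^2}{1+x}.\tag{6}$$

*If $x\ge2000$, it also satisfies*

$$\rho(\mathcal K)\le x-1+\frac{1880}{x^2}.\tag{7}$$

*Proof.* It suffices to bound $\mathbb E\dim\mathcal K/k$ by the right sides evaluated at any $\mu>\rho(\mathcal X)$, with $\mu\ge2000$ for (7). Indeed, we can then apply this bound to each $\mathcal X_I$, with frequency set $I$ and kernel $\mathcal K_I$. Almost everywhere, all the numbers $\dim\mathcal K_I$ take their minimal values. Letting $\mu$ decrease to $x$ gives the claims.

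Absorb the gains into $\mathcal X$ and apply Lemma 1. These rescalings change neither the density nor the dimension of the kernel. Let $d=\dim\mathcal X$, and let $B_p$ be the $k\times d$ matrix with rows $u_{1p},\dots,u_{kp}$. The beam has matrix $M=\sum_pD_pB_p$, where

$$\sum_pB_p^*B_p=I_d,\qquad\sum_p\operatorname{diag}(B_pB_p^*)=L:=\operatorname{diag}(\ell_i),\qquad d=\sum_i\ell_i\le k\mu.$$

*Proof of (6).* We have $\mathbb E\operatorname{tr}M^*M=d$, and Lemma 2 gives $\mathbb E\|M\|_4^4\le d+\sum_i\ell_i^2\le d(1+\mu)$. Applying $2z-z^2\le1$ to the nonzero eigenvalues of $M^*M/(1+\mu)$ yields

$$\mathbb E\operatorname{rank}M\ge\frac{2d}{1+\mu}-\frac{d(1+\mu)}{(1+\mu)^2}=\frac d{1+\mu}.$$

Hence $\mathbb E\dim\mathcal K\le d\mu/(1+\mu)\le k\mu^2/(1+\mu)$.

*Proof of (7).* Put $H=MM^*-L$ and $b=k(\mu+3\mu^2)$. We first show that

$$\mathbb E\operatorname{tr}H^4\le625\,b.\tag{8}$$

Let $Z_p=D_pB_p$ and $W_p=Z_pZ_p^*-\operatorname{diag}(B_pB_p^*)$. Then $H=H_0+H_1$, with $H_0=\sum_pW_p$ and $H_1=\sum_{p\ne q}Z_pZ_q^*$.

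The $W_p$ are independent, centered and Hermitian. Since $\|B_p\|\le1$, they satisfy $\|W_p\|\le1$ and $\mathbb EW_p^2\preceq\operatorname{diag}(B_pB_p^*)$. Using $\operatorname{tr}(W_pW_qW_pW_q)\le\operatorname{tr}(W_p^2W_q^2)$, we get

$$\mathbb E\operatorname{tr}H_0^4\le\sum_p\mathbb E\operatorname{tr}W_p^4+3\operatorname{tr}\Big(\sum_p\mathbb EW_p^2\Big)^2\le b.$$

For $H_1$ we decouple as in [11]. For $P\subset[m]$, let $M_P=\sum_{p\in P}Z_p$ and $V=M_{P^c}$. Then $H_1$ is four times the average of $M_PV^*$ over all $P$. Conditioning on $V$ and applying Lemma 2 with $C_p=B_pV^*$ for $p\in P$ gives

$$\mathbb E\|M_PV^*\|_4^4\le\mathbb E\|V\|_4^4+\sum_i\mathbb E\xi_i^2,\qquad\xi_i=\sum_{p\in P}\|Vu_{ip}^*\|^2.$$

By Lemma 2, the first term is at most $k(\mu+\mu^2)$. By its scalar case, each entry $\zeta$ of $Vu_{ip}^*$ satisfies $\mathbb E|\zeta|^4\le2(\mathbb E|\zeta|^2)^2$. The triangle inequality in $L^2$ therefore gives $\mathbb E\xi_i^2\le2(\mathbb E\xi_i)^2$. Also $\mathbb E\xi_i\le\ell_i\le\mu$, because $\mathbb EV^*V\preceq I_d$. Thus $\mathbb E\|M_PV^*\|_4^4\le b$. The triangle inequality for the norm $(\mathbb E\|\cdot\|_4^4)^{1/4}$ now bounds the norm of $H$ by $5b^{1/4}$, which is (8).

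Let $J=\{i:\ell_i>\mu-1\}$, so that $d\le k(\mu-1)+|J|$. Let $c$ be the dimension of the space of vectors $v$ supported on $J$ with $v^*M=0$. Then $\operatorname{rank}M\ge|J|-c$. These vectors satisfy $v^*Hv\le-(\mu-1)\|v\|^2$, so $c(\mu-1)^4\le\operatorname{tr}H^4$ by the min-max principle. Therefore

$$\frac{\mathbb E\dim\mathcal K}{k}\le\mu-1+\frac{625(\mu+3\mu^2)}{(\mu-1)^4}.$$

The last term is at most $1880/\mu^2$ when $\mu\ge2000$. ∎

*Proof of Theorem 1.* Define the increasing concave function

$$h(x)=\begin{cases}x+\ln x,&0<x\le2000,\\ x+\ln2000+1-2000/x,&x\ge2000.\end{cases}$$

Start from $\operatorname{range}(A)$, and choose each beam by applying Proposition 1 to the current kernel. As long as the kernel remains nonzero, each beam lowers $h$ of its density by at least one. For $x\le2000$, the decrease is at least

$$\frac{x}{1+x}+\ln\Big(1+\frac1x\Big)\ge1$$

by (6). For $x\ge2000$, it is at least $(1-1880/x^2)(1+2000/x^2)\ge1$ by (7) and concavity.

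Since $h(\rho)\le\rho+8.61$ and $h(1/2)>-0.2$, fewer than $\rho+10$ beams bring the density below $1/2$. By (6), each further beam lowers it to at most its square. So for $0<\delta\le1/2$, fewer than

$$\rho+\log_2\log_2(1/\delta)+11\tag{9}$$

beams leave density at most $\delta$. With $\delta=1/(2k)$, the kernel must be zero. One choice of delays thus captures $A$, and hence almost every choice does. ∎

## V. The size of the excess

The lower bound combines two known devices. One is the cofactor vector that MacKay and Davey [12] used to bound the distance of parity-check codes built from commuting permutations. The other is a digit construction of the kind used for sets that contain a translate of every small pattern [13].

*Proof of Theorem 2.* We may take $k=q^N$, since further blocks can be set to zero. Write $\omega_i=\omega_0+i\Delta$ for $0\le i<k$. Number the permutations $\sigma$ of $[m]$ by $s(\sigma)\in\{0,\dots,N-1\}$, and expand $i$ in base $q$ as $i=\sum_\sigma i_\sigma q^{s(\sigma)}$.

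Let $E_\sigma\subset\mathbb C^k$ be the space of sequences that do not depend on the digit $i_\sigma$. It has a basis of $k/q$ indicator vectors. Set

$$\mathcal X=\Big\{y:\ (y_{ip})_i\in\sum_{\sigma:\,\sigma(m)=p}E_\sigma\ \text{ for every }p\in[m]\Big\}.$$

This is the range of a matrix with entries in $\{0,1\}$, and $\dim\mathcal X\le Nk/q$.

Digitwise shifts modulo $q$ preserve $\mathcal X$ and act transitively on the frequencies. The diagonal blocks of the orthogonal projection $P_{\mathcal X}$ therefore have equal traces. If $P_I$ is the projection onto the blocks in $I$, then

$$\dim\mathcal X_I\le\operatorname{tr}(P_{\mathcal X}P_I)\le|I|\,N/q.$$

Thus $\rho\le N/q$.

Any delay code has the form $\phi_i(j,p)=b_{jp}z_{jp}^{\,i}$ with $z_{jp}\ne0$. Put $b_\sigma=\prod_{j\le l}b_{j\sigma(j)}$ and $z_\sigma=\prod_{j\le l}z_{j\sigma(j)}$, and define

$$y_{ip}=c_i\sum_{\sigma:\,\sigma(m)=p}\operatorname{sgn}(\sigma)\,b_\sigma z_\sigma^{\,i},\qquad c_i=\prod_\sigma z_\sigma^{-i_\sigma q^{s(\sigma)}}.$$

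The block $y_i$ is $c_i$ times the vector of signed maximal minors of $\phi_i$, so $\phi_iy_i=0$. The sequence $c_iz_\sigma^{\,i}$ does not depend on the digit $i_\sigma$, so $y\in\mathcal X$.

If $(b_{jp})$ has rank $l$, then $y_0\ne0$ and the code fails. Such matrices are dense and failure of injectivity is a closed condition, so every code fails. ∎

The matching upper bound uses the fact that earlier beams force every unseen signal to occupy many array elements. We need one more lemma, in which subspaces of $\mathbb C^k$ are treated as the case $m=1$.

**Lemma 3.** *Let $E,F\subset\mathbb C^k$ be subspaces, and let $D=\operatorname{diag}(e^{-\iota\omega_i\tau})$. For almost every $\tau$,*

$$\dim(DE\cap F)\le\rho(F)\dim E.$$

*Proof.* Let $\mu>\rho(F)$. Diagonal rescalings commute with $D$, so by Lemma 1 we may assume that the diagonal entries of $P_F$ are at most $\mu$. We have $\dim(DE\cap F)\le\operatorname{tr}(DP_ED^*P_F)$. By (5), the expectation of this trace is at most $\mu\dim E$. Now let $\mu$ decrease to $\rho(F)$. ∎

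**Proposition 2.** *Suppose that $\rho(\mathcal X)\le x$, where $0<x\le1/(2m)$. Suppose also that every nonzero block $y_i$ of every $y\in\mathcal X$ has at least $w$ nonzero entries. For almost all gains and delays of one beam, its kernel in $\mathcal X$ satisfies*

$$\rho(\mathcal K)\le2x\,(2m^2x)^w.$$

*Proof.* Let $x'$ be the value that $\rho(\mathcal K)$ takes almost everywhere. Replacing $\mathcal X$ by $\mathcal X_I$ and $[k]$ by $I$, for a set $I$ attaining this density, we may assume that $\dim\mathcal K=x'k$ almost everywhere.

Let $\pi_J$ denote restriction to the frequencies in $J$. If $|J|\ge k/2$, then almost everywhere

$$\dim\pi_J\mathcal K=\dim\mathcal K-\dim\mathcal K_{J^c}\ge x'k/2.$$

The space $\pi_J\mathcal K$ lies in the kernel of the beam in $\pi_J\mathcal X$. It therefore suffices to find one such $J$, and one beam, whose kernel in $\pi_J\mathcal X$ has dimension at most $xk(2m^2x)^w$.

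Write $B_py=(y_{ip})_i$, and let $F_p=\sum_{q\le p}D_qB_q\mathcal X$, with $F_0=0$. For each nonempty $J$, each $0\le p\le m$ and each $T\subset\{p+1,\dots,m\}$, define

$$\mathcal N_p[T]=\{y\in\pi_J\mathcal X:\ D_qB_qy\in\pi_JF_{q-1}\text{ for }q\le p,\ \ B_qy=0\text{ for }q\in T\}.$$

This space depends only on $\tau_1,\dots,\tau_p$. Choose the delays successively, so that at step $p$ the bound of Lemma 3 holds for $E=B_p\mathcal N_{p-1}[T]$ and $F=\pi_JF_{p-1}$, for all $J$ and $T$.

Now put $\beta=2mx\le1$. Let $I$ maximize $\dim(F_m)_I-\beta|I|$, with the empty set allowed, and take $J=I^c$. Since $\beta|I|\le\dim F_m\le mxk$, we have $|J|\ge k/2$. For $J'\subset J$, maximality gives

$$\dim(\pi_JF_m)_{J'}=\dim(F_m)_{I\cup J'}-\dim(F_m)_I\le\beta|J'|.$$

So every $\pi_JF_p$ has density at most $\beta$. Rank–nullity for $B_p$ and our choice of $\tau_p$ now yield

$$\dim\mathcal N_p[T]\le(1-\beta)\dim\mathcal N_{p-1}[T\cup\{p\}]+\beta\dim\mathcal N_{p-1}[T].$$

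Iterating, we get $\dim\mathcal N_m[\emptyset]\le\mathbb E\dim\mathcal N_0[T]$, where $T\subset[m]$ omits each element independently with probability $\beta$. By hypothesis, $\mathcal N_0[T]=0$ unless at least $w$ elements are omitted. Hence

$$\dim\mathcal N_m[\emptyset]\le(m\beta)^w\,xk=xk(2m^2x)^w.$$

It remains to choose the gains. Pick complements $G_q$ with $\pi_JF_q=\pi_JF_{q-1}\oplus G_q$, and take $a_p=\varepsilon^p$. The $G_q$-component of $\sum_p\varepsilon^pD_pB_py$ involves only the terms with $p\ge q$. Divide this component by $\varepsilon^q$, which does not change the kernel. As $\varepsilon\to0$, it tends to the $G_q$-component of $D_qB_qy$. The limiting map has kernel $\mathcal N_m[\emptyset]$. For small $\varepsilon>0$, the kernel of the beam therefore has dimension at most $\dim\mathcal N_m[\emptyset]$. ∎

*Proof of Theorem 3.* Choose the beams successively, and let $x_j$ be the density of the kernel after $j$ beams. We can keep every square submatrix of every $\phi_i$ nonsingular, because each new minor is a nonzero linear form in the gains of the new beam. After $j$ beams, every nonzero block of a kernel vector then has at least $j+1$ nonzero entries.

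By (9) we can arrange $x_{l_0}\le1/(4m^4)$. For $j\ge l_0$ we then have $2m^2x_j\le\sqrt{x_j}$ and $2x_j\le1$, so Proposition 2 gives $x_{j+1}\le x_j^{(j+1)/2}$. If $x_l$ were positive, it would follow that

$$\log_2(1/x_l)\ge2\prod_{j=l_0+1}^l\frac j2>\log_2k.$$

This is impossible for a nonzero space. So one code captures $A$, and hence almost every code does. ∎

## VI. When delays are exactly optimal

*Proof of Theorem 4.* (a) By Section II, some $r\times r$ minor of $\Phi A$ is a nonzero polynomial in unrestricted entries $\phi_i(j,p)$. Each entry occurs in only one row of $\Phi A$, so the polynomial has degree at most one in each variable.

A monomial is thus specified by the sets $S_{jp}=\{i:\phi_i(j,p)\text{ occurs in it}\}$. Under (2) it becomes a nonzero multiple of

$$\exp\Big(-\iota\sum_{j,p}\tau_{jp}\sum_{i\in S_{jp}}\omega_i\Big).$$

Since the subset sums are distinct, different monomials give different exponentials. These are linearly independent, so the minor does not vanish identically.

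(b) Each map $y\mapsto y_i$ is injective on $\operatorname{range}(A)$, and this property passes to subspaces. It therefore suffices to show that one beam can have rank $\min(k,d)$ on any $d$-dimensional space with this property. The minors are entire functions of the delays, so we may use imaginary delays. After absorbing the gains, the rows of the beam's matrix are

$$v_i=\sum_{p=1}^me^{\omega_it_p}u_{ip},\qquad t_p\in\mathbb R,$$

where $u_{i1},\dots,u_{im}$ span $\mathbb C^d$ for each $i$.

We argue by induction on $m$, the case $m=0$ being trivial. Let $U=\operatorname{span}_i\{u_{i1}\}$. Choose a basis $\{u_{s1}\}_{s\in S}$ of $U$ greedily, in order of decreasing frequency. For $i\notin S$ we have $u_{i1}=\sum_sc_{is}u_{s1}$, where the sum runs over the $s\in S$ with $\omega_s>\omega_i$. As $t_1\to\infty$,

$$e^{-\omega_st_1}v_s\to u_{s1},\qquad v_i-\sum_sc_{is}e^{(\omega_i-\omega_s)t_1}v_s\to\sum_{p\ge2}e^{\omega_it_p}u_{ip}.$$

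For each $i\notin S$, the vectors $u_{i2},\dots,u_{im}$ span $\mathbb C^d/U$. By induction, we can choose $t_2,\dots,t_m$ so that the limiting rows have rank $|S|+\min(k-|S|,d-|S|)=\min(k,d)$. The $v_i$ then have this rank for all large $t_1$. Hence $\lceil r/k\rceil$ beams suffice. ∎
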